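# The Number of Criteria of Parametric Generalized Vector Equilibrium Problems with a Prescribed Solution Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a continuous mapping from a compact metric space to the nonempty compact convex subsets of $R^n$. We ask how many criteria a strictly monotone, scalarly solvable parametric generalized vector equilibrium problem needs in order to have $T$ as its solution mapping. For cone-convex problems the answer is $\nu+1$, where $\nu$ is the least dimension into which continuously varying linear maps send the values of $T$ injectively. Convexlike problems need the same number if the values are points or segments, or if all values are two-dimensional and the ordering cone is an orthant. In contrast, there are families of planar discs which six convexlike criteria realize under the Lorentz cone, while the number of convex criteria they require is unbounded.

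**Keywords:** Solution mappings; Parametric generalized vector equilibrium problems; Convexlikeness; Scalarization; Inverse problem; Vector bundles.

## 1 Introduction

Stability theory for vector equilibrium problems starts from conditions on the data and derives properties of the solution mapping. Scalarization is one of its main tools. Cheng and Zhu [3] applied it to weak vector variational inequalities, and Gong [9] to weak vector equilibrium problems. Chen, Li and Teo [2] treated set-valued data and weakened cone-convexity to convexlikeness. Under strict monotonicity, they obtained continuity of the solution mapping by writing it as a union of continuous selections, indexed by the dual cone.

The index set of this union does not depend on the parameter. It is natural to ask what this forces on the solution mapping, beyond continuity. The closest work known to us concerns one solution set at a time. Hamada et al. [11] showed that the Pareto set of a smooth strongly convex problem is an image of the simplex of weights, and is diffeomorphic to it under a rank condition. Gebken and Peitz [8] constructed objectives whose Pareto critical set contains given data. We know of no earlier work on the number of criteria required by a whole solution mapping.

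This paper studies that number under the hypotheses of [2], for continuous mappings $T$ from a compact metric space to the nonempty compact convex subsets of $R^n$. Every such $T$ turns out to be a solution mapping, and we determine the least number of criteria of a convex problem realizing it. This number is a global invariant. The diameters of the unit ball of $R^n$ need $n+1$ criteria, although two suffice locally. The tangent discs of a closed nonparallelizable manifold need one more than its immersion dimension.

We then ask whether the passage from convexity to convexlikeness in [2] saves criteria. It saves none if the values have dimension at most one. It also saves none if all values have dimension two and the cone is an orthant. For the Lorentz cone, however, the saving is unbounded, already for planar discs and continuous single-valued data. For some of these examples the convex number is within one of a general upper bound.

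Section 2 fixes the problem and collects the tools. Section 3 treats convex realizations, and Section 4 treats convexlike ones.

## 2 Preliminaries

Let $\Lambda$ be a nonempty compact metric space, and let $C\subset R^p$ be a pointed closed convex cone with nonempty interior. We call $p$ the *number of criteria*. Let $A:\Lambda\to 2^{R^n}$ and $F:B\times B\times\Lambda\to 2^{R^p}$, where $A(\Lambda)\subset B\subset R^n$. The problem (PGVEP) of [2] has the solution sets
$$S(\mu)=\{x\in A(\mu)\mid F(x,y,\mu)\cap(-\operatorname{int}C)=\emptyset,\ \forall y\in A(\mu)\}.$$
Fix $e\in\operatorname{int}C$ and a linear map $q:R^p\to R^{p-1}$ with kernel $Re$. The base $K=\{f\in C^*\mid f(e)=1\}$ of the dual cone is compact and convex. For $f\in K$, put
$$S_f(\mu)=\{x\in A(\mu)\mid f(z)\ge0,\ \forall z\in F(x,y,\mu),\ \forall y\in A(\mu)\}.$$
We abbreviate upper and lower semicontinuous to u.s.c and l.s.c.

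**Definition 2.1** (PGVEP) is *admissible* if:

- (i) $A$ is continuous with nonempty compact values;
- (ii) $F$ is u.s.c with nonempty compact values;
- (iii) $F(x,y,\mu)+F(y,x,\mu)\subset-\operatorname{int}C$ for distinct $x,y\in A(\mu)$;
- (iv) for $x,y_1,y_2\in A(\mu)$ and $t\in[0,1]$, there is $y_3\in A(\mu)$ with $tF(x,y_1,\mu)+(1-t)F(x,y_2,\mu)\subset F(x,y_3,\mu)+C$;
- (v) $S_f(\mu)\ne\emptyset$ for all $f\in K$ and $\mu\in\Lambda$.

It is *convex* if, in addition, each $A(\mu)$ is convex, $F(x,x,\mu)\subset C$ for $x\in A(\mu)$, and (iv) holds with $y_3=ty_1+(1-t)y_2$.

Conditions (i)–(v) are those of [2, Theorem 3.1], including the standing assumption made there. The convexity conditions come from [2, Proposition 3.2].

**Proposition 2.1** [2, Propositions 3.2, 3.3 and Lemma 3.1] *For an admissible problem, each $S_f(\mu)$ is a singleton and $S(\mu)=\bigcup_{f\in K}S_f(\mu)$. Condition (v) follows from (i), (ii) and the convexity conditions if $F$ is continuous and single-valued.*

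From now on, $T:\Lambda\to2^{R^n}$ is continuous with nonempty compact convex values, and $V(\mu)$ is the linear span of $T(\mu)-T(\mu)$. A problem *realizes* $T$ if $S=T$.

**Definition 2.2** Let $\kappa(T)$ be the least number of criteria of an admissible problem realizing $T$. Define $\kappa_+(T)$ in the same way using only the cones $R^p_+$, and $\kappa_c(T)$ using only convex problems, with any cone. Let $\nu(T)$ be the least $N\ge0$ for which there is a continuous $L:\Lambda\to R^{N\times n}$ with $L(\mu)$ injective on $V(\mu)$ for all $\mu$.

Clearly $\nu(T)\le n$. Without (iii) the question would be empty, since $A=T$ and $F=0$ realize $T$ with one criterion.

We shall use the following known results.

**Lemma 2.1**

- (i) *Let nonempty convex subsets be given in the fibres of a vector bundle over a metric space. If they admit a continuous section near every point, then they admit a global one (by a partition of unity).*
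- (ii) [19] *A monotone operator on a Euclidean space is single-valued on a dense subset of the interior of its domain.*
- (iii) [7] *A u.s.c mapping with nonempty compact values between compact metric spaces is l.s.c on a dense set.*
- (iv) [10] *Let $\xi$ be a Euclidean vector bundle of rank $k\ge1$ over a finite simplicial complex of dimension $d<2(N-k)$. If its sphere bundle admits a continuous map to $S^{N-1}$ which is odd on each fibre, then $\xi$ embeds in the trivial bundle of rank $N$.*

**Lemma 2.2** *There are continuous mappings $c:\Lambda\to R^n$ and $M:\Lambda\to R^{n\times n}$ such that $M(\mu)$ is symmetric positive semidefinite with range $V(\mu)$, and $c(\mu)+M(\mu)u\in T(\mu)$ whenever $|u|\le1$.*

**Proof.** Let $s_i(\mu)$, $i\ge1$, be the projections onto $T(\mu)$ of a fixed dense sequence in $R^n$. They are continuous and uniformly bounded. Put
$$c=\sum_i2^{-i}s_i,\qquad w_i=2^{-i-1}(s_i-c),\qquad M=\Big(\sum_iw_iw_i^{\top}\Big)^{1/2}.$$
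The $w_i$ span $V$, so $M$ has range $V$. Comparing support functions gives $\{Mu\mid |u|\le1\}=\{\sum\theta_iw_i\mid\sum\theta_i^2\le1\}$. For such $\theta$, put $\tau=\sum2^{-i-1}\theta_i\in[-\frac12,\frac12]$. Then
$$c+\sum\theta_iw_i=\sum2^{-i}(1-\tau+\theta_i/2)s_i.$$
The coefficients on the right are nonnegative and sum to one. $\square$

We fix $c$ and $M$. Note that $c(\mu)$ lies in the relative interior of $T(\mu)$. If $\dim T(\mu)$ is constant, then $V$ is a vector bundle, and $\nu(T)$ is the least rank of a trivial bundle in which it embeds.

## 3 Convex Realizations

For an admissible problem, write $S_f(\mu)=\{\sigma(f,\mu)\}$. By Definition 2.1(iii),
$$y=\sigma(f,\mu),\quad x\in A(\mu)\setminus\{y\},\quad z\in F(x,y,\mu)\quad\Longrightarrow\quad f(z)<0.\tag{1}$$
The next lemma adapts the proof of [2, Lemma 3.2] to a varying functional.

**Lemma 3.1** *The mapping $\sigma$ is continuous on $K\times\Lambda$, and each set $K_x(\mu)=\{f\in K\mid\sigma(f,\mu)=x\}$ is convex.*

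**Proof.** The set $K_x(\mu)$ is defined by linear inequalities in $f$, so it is convex.

Let $(f_m,\mu_m)\to(f,\mu)$, and let $x\in A(\mu)$ be the limit of a subsequence of $x_m=\sigma(f_m,\mu_m)$. Put $y=\sigma(f,\mu)$. Choose $y_m\in A(\mu_m)$ with $y_m\to y$, and $z_m\in F(x_m,y_m,\mu_m)$. Then $f_m(z_m)\ge0$, and a further subsequence of $z_m$ converges to some $z\in F(x,y,\mu)$. Hence $f(z)\ge0$, and (1) gives $x=y$. Since $A(\Lambda)$ is compact, continuity follows. $\square$

**Lemma 3.2** *Let a convex admissible problem realize $T$, and let $\mu\in\Lambda$. There is $L\in R^{p\times n}$ such that*
$$f\big(L(\sigma(f,\mu)-c(\mu))\big)<0\quad\text{for all }f\in K\text{ with }\sigma(f,\mu)\ne c(\mu).$$

**Proof.** We omit $\mu$ and may assume $V\ne\{0\}$. For $f\in C^*$, put $\phi_f(x,y)=\min f(F(x,y))$. For $x$ in the relative interior of $T$, put
$$\partial_f(x)=\{u\in V\mid\langle u,y-x\rangle\le\phi_f(x,y),\ \forall y\in T\}.$$
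This set is nonempty, because $\phi_f(x,\cdot)$ is convex and $\phi_f(x,x)\ge0$. The operator $\partial_f$ is monotone by Definition 2.1(iii). Moreover,
$$\partial_f(x)+\partial_g(x)\subset\partial_{f+g}(x),\qquad\partial_{tf}(x)=t\,\partial_f(x)\quad(t>0).$$

Fix $f_0\in\operatorname{int}C^*$. By Lemma 2.1(ii), there are $x_m\to c$ at which $\partial_{f_0}$ is single-valued. For any $f\in C^*$ we have $f_0-tf\in C^*$ for small $t>0$, so $\partial_f(x_m)$ is a singleton too. Therefore $f\mapsto\partial_f(x_m)$ is additive and positively homogeneous, and it extends to a linear map. Its transpose $L_m$ vanishes on $V^\perp$ and satisfies
$$f(L_m(y-x_m))\le\phi_f(x_m,y),\qquad\forall f\in C^*,\ \forall y\in T.$$
Since $F$ is bounded on $T\times T$ and $c$ is a relative interior point, the $L_m$ are bounded. Let $L$ be a cluster point.

If $y=\sigma(f)\ne c$, upper semicontinuity of $F$ gives $f(L(y-c))\le\max f(F(c,y))$. The right side is negative by (1). $\square$

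We can now count the criteria of convex problems. The dimension of $T(\mu)$ is allowed to vary.

**Theorem 3.1** *We have $\kappa_c(T)=\nu(T)+1$. The minimum is attained with $C=R^p_+$, a continuous single-valued $F$, and a feasible set independent of $\mu$. In particular,*
$$\kappa(T)\le\kappa_+(T)\le\kappa_c(T)\le n+1.$$

**Proof.** "$\le$" Let $N=\nu(T)$ and take $L$ as in Definition 2.2. Choose $v_1,\dots,v_{N+1}\in R^N$ whose convex hull contains all the sets $L(\mu)T(\mu)$. Let $A(\mu)=B$ be a closed ball containing $T(\Lambda)$. Let $P_\mu$ be the projection onto $T(\mu)$, and put $r_\mu(x)=x-P_\mu x$. Define
$$g_i(x,\mu)=L(\mu)^{\top}(L(\mu)x-v_i)+r_\mu(x),$$
$$F_i(x,y,\mu)=\langle g_i(x,\mu),y-x\rangle+\gamma\big(|r_\mu(y)|-|r_\mu(x)|\big),$$
where $\gamma$ exceeds every $|g_i|$ on $B\times\Lambda$. Since $r_\mu$ is firmly nonexpansive,
$$F_i(x,y,\mu)+F_i(y,x,\mu)\le-|L(\mu)(x-y)|^2-|r_\mu(x)-r_\mu(y)|^2.$$
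If the right side vanishes, then $x-y\in V(\mu)\cap\ker L(\mu)=\{0\}$. Thus the problem is admissible and convex, with (v) following from Proposition 2.1.

If $x\notin T(\mu)$, then $F_i(x,P_\mu x,\mu)<0$ for all $i$, so $x\notin S(\mu)$. If $x\in T(\mu)$, write $L(\mu)x=\sum f_iv_i$ as a convex combination. Then $\sum f_iF_i(x,y,\mu)=\gamma|r_\mu(y)|\ge0$, so $x\in S(\mu)$.

"$\ge$" Let a convex admissible problem with $p$ criteria realize $T$. For $j\ge1$, let $U_j(\mu)$ consist of the matrices $L$ such that
$$f\big(L(\sigma(f,\mu)-c(\mu))\big)<0\quad\text{for all }f\in K\text{ with }|\sigma(f,\mu)-c(\mu)|\ge1/j.$$
These sets are convex and decrease with $j$. They are nonempty by Lemma 3.2. By Lemma 3.1 and compactness of $K$, a member of $U_j(\mu)$ remains a member for nearby parameters. Hence $U_j$ has a continuous selection $L_j$.

Let $V_j(\mu)$ be the sum of the eigenspaces of $M(\mu)$ with eigenvalues at least $1/j$. For $L\in U_j(\mu)$, the map $qL$ is injective on $V_j(\mu)$. Indeed, if $v\in V_j(\mu)$ and $|v|=1/j$, then $c(\mu)\pm v\in T(\mu)=\sigma(K,\mu)$. So $Lv=te$ would give both $t<0$ and $-t<0$.

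It remains to combine the maps $qL_j$. Fix $j$ and put $H_t=q((1-t)L_j+tL_{j+1})$ for $t\in[0,1]$. Each $H_t$ is injective on $V_j$, by convexity of $U_j$. The positive part $Q=(j^{-1}I-M)_+$ depends continuously on $\mu$ and has kernel $V_j$. Therefore
$$R_t=(H_t^{\top}H_t+Q)^{-1}H_t^{\top}$$
is well defined and continuous in $(t,\mu)$, and $R_tH_tv=v$ for $v\in V_j$. When $|s-t|$ is small, uniformly in $\mu$, the matrix $I+(H_s-H_t)R_t$ is invertible. It sends $H_tv$ to $H_sv$ for $v\in V_j$. Multiplying such matrices along a fine partition of $[0,1]$, we obtain a continuous invertible $G_j(\mu)$ with $G_jqL_j=qL_{j+1}$ on $V_j$.

Put $\tilde L_j=G_1^{-1}\cdots G_{j-1}^{-1}qL_j$. Then $\tilde L_j$ is injective on $V_j$ and agrees there with $\tilde L_{j+1}$. Choose $\varepsilon_j>0$ so small that
$$L=\sum_j\varepsilon_j\tilde L_j\,(M-j^{-1}I)_+$$
converges uniformly on $\Lambda$. For fixed $\mu$, choose $J$ with $V_J(\mu)=V(\mu)$. The range of $(M-j^{-1}I)_+$ lies in $V_j$, where $\tilde L_j=\tilde L_J$. Thus
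$$L(\mu)=\tilde L_J(\mu)\sum_j\varepsilon_j(M(\mu)-j^{-1}I)_+.$$
The last sum is an automorphism of $V(\mu)$. Hence $L(\mu)$ is injective on $V(\mu)$, and $\nu(T)\le p-1$. $\square$

**Corollary 3.1** *Let $\Lambda\subset R^n$ be a closed smooth nonparallelizable manifold, and let $T(\mu)$ be the unit disc in its tangent space at $\mu$. Then $\kappa_c(T)-1$ is the least dimension of a Euclidean space in which $\Lambda$ immerses.*

**Proof.** Here $\nu(T)>\dim\Lambda$. For $N>\dim\Lambda$, Hirsch's theorem [13] states that $\Lambda$ immerses in $R^N$ if and only if its tangent bundle embeds in the trivial bundle of rank $N$. $\square$

**Remark 3.1** If all values have dimension $k$, then $V$ is locally trivial. So $k+1$ criteria suffice near each parameter, and any excess is a global effect.

## 4 Convexlike Realizations

Without convexity, Lemma 3.2 is unavailable, but an obstruction of Borsuk–Ulam type survives. Put
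$$E=\{(\mu,v)\mid v\in V(\mu),\ |v|=1\}.$$

**Lemma 4.1** *If an admissible problem with $p$ criteria realizes $T$, there is a continuous $\beta:E\to S^{p-2}$ with $\beta(\mu,-v)=-\beta(\mu,v)$.*

**Proof.** For $(\mu,v)\in E$, the points $x_\pm=c(\mu)\pm M(\mu)v$ are distinct and lie in $T(\mu)$. So $K_{x_+}(\mu)$ and $K_{x_-}(\mu)$ are disjoint nonempty compact convex subsets of the hyperplane $f(e)=1$. Consider the vectors $z\in R^p$ with $f(z)>0$ on the first set and $f(z)<0$ on the second. They form a nonempty convex set, and each of them also works near $(\mu,v)$, by Lemma 3.1.

Let $z(\mu,v)$ be a continuous selection. The difference $z(\mu,v)-z(\mu,-v)$ has the same sign properties, so it is not a multiple of $e$. Normalize its image under $q$. $\square$

**Theorem 4.1**

- (i) *If $\dim T(\mu)\le1$ for all $\mu$, then $\kappa(T)=\kappa_c(T)$.*
- (ii) *If $\Lambda$ is a finite simplicial complex of dimension $d$ and all values of $T$ have dimension $k\ge1$, then*
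$$\kappa_c(T)\le\max\{\kappa(T),\ k+\lfloor d/2\rfloor+2\}.$$

**Proof.** Take $\beta$ from Lemma 4.1, with $p=\kappa(T)$.

(i) If $V(\mu)=Rv$ with $|v|=1$, put $L(\mu)=\beta(\mu,v)v^{\top}M(\mu)$. This does not depend on the sign of $v$. If $V(\mu)=\{0\}$, put $L(\mu)=0$. Then $L$ is continuous where $M\ne0$, and also elsewhere, since $\|L\|\le\|M\|$. It is injective on $V(\mu)$, so $\nu(T)\le p-1$.

(ii) Apply Lemma 2.1(iv) with $N=\max\{p-1,\ k+\lfloor d/2\rfloor+1\}$ to get $\nu(T)\le N$.

In both cases Theorem 3.1 completes the proof. $\square$

**Example 4.1** Let $\Lambda$ be the projective space of lines in $R^n$, and let $T([w])=[-w,w]$ for $|w|=1$. Then $E=S^{n-1}$. Lemma 4.1 and the Borsuk–Ulam theorem give $\kappa(T)=n+1$. In particular, a segment making a half-turn about its midpoint is not the solution mapping of any admissible bicriteria problem.

We turn to two-dimensional values. The first step of the next proof is an instance of Cellina's approximate selection argument [1].

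**Lemma 4.2** *Let $D\subset R^2$ be a convex body, and let $\sigma:K\to D$ be a continuous surjection with convex fibres $K_x$.*

- (i) *For each $x\in\operatorname{int}D$, some loop in $K\setminus K_x$ has an image which winds once around $x$.*
- (ii) *For a dense set of $x\in\operatorname{int}D$, there is an affine $a:K\to R^2$ with $a^{-1}(0)=K_x$, such that $a$ and $\sigma-x$ have the same winding number on every loop in $K\setminus K_x$.*

**Proof.** Suppose that $K'\subset K$ is convex and that $\sigma(K')$ contains a circle of radius $\rho$ about $x$. For $y$ on the circle, $K_y$ has a convex neighbourhood in $K$ on which $|\sigma-y|<\rho/2$. This neighbourhood contains all nearby fibres. Subdivide the circle finely, choose preimages in $K'$ of the subdivision points, and join them by segments. The image of the resulting loop stays at distance less than $\rho$ from the correspondingly parametrized circle, so it winds once around $x$. Taking $K'=K$ proves (i).

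For (ii), Lemma 2.1(iii) lets us take a point $x$ at which $y\mapsto K_y$ is l.s.c. Let $P$ be the affine hull of $K_x$. Choose a closed ball $W$, centred in the relative interior of $K_x$, with $W\cap P\subset K_x$. Then $\sigma(K\cap W)$ contains a small circle about $x$. By the first paragraph, $\sigma-x$ has winding number one on some loop in $(K\cap W)\setminus K_x\subset K\setminus P$.

Let $U$ be the relative interior of $K$, and let $a$ be an affine map from the affine hull of $K$ onto some $R^m$, with zero set $P$. Loops in $K\setminus P$ can be pushed into $U\setminus P$. The map $a:U\setminus P\to a(U)\setminus\{0\}$ is a homotopy equivalence: it has a continuous section by Lemma 2.1(i), and its fibres are convex. The winding number of $\sigma-x$ maps $H_1(U\setminus P)$ onto $\mathbb Z$, while $a(U)$ is open and convex in $R^m$. It follows that $m=2$ and $0\in a(U)$. After a reflection of $a$, the two winding numbers agree on $K\setminus P$.

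If some point of $U\cap P$ were outside $K_x$, a small loop linking $P$ there would have winding number $0$ for $\sigma-x$ and $\pm1$ for $a$. Thus $U\cap P\subset K_x$. Taking closures gives $K\cap P=K_x$. $\square$

**Theorem 4.2** *If $\dim T(\mu)=2$ for all $\mu$, then $\kappa_+(T)=\kappa_c(T)$.*

**Proof.** Let an admissible problem with $C=R^p_+$ realize $T$. Take $e=(1,\dots,1)$, so that $K$ is the simplex with vertices $e_1,\dots,e_p$. Let $\Gamma(\mu)$ be the graph of the edges $[e_i,e_j]$ on which $\sigma(\cdot,\mu)\ne c(\mu)$. Let $\Gamma_\varepsilon(\mu)$ consist of the edges on which $|\sigma(\cdot,\mu)-c(\mu)|\ge\varepsilon$.

For an edge of $\Gamma(\mu)$, let $\omega_{ij}(\mu)$ be the signed angle swept by $\sigma(\cdot,\mu)-c(\mu)$ from $e_i$ to $e_j$. Angles are regarded as elements of the line bundle of skew-symmetric operators on $V$. A local orientation identifies them with real numbers. In the next two steps we fix and omit $\mu$.

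*Step 1: some cycle in $\Gamma$ has nonzero total angle.* For $g\in K_c$, consider the deformation
$$f\mapsto\frac{f-tg}{1-t},\qquad 0\le t\le\min\{f_i/g_i\mid g_i>0\},$$
on $K\setminus K_c$. The minimum is less than one, since $f\ne g$. The deformation stays in $K\setminus K_c$, since $K_c$ is convex. It never enlarges supports, and it ends at a point whose support does not contain that of $g$.

Apply these deformations successively, with one $g$ for each support occurring in $K_c$. They move the loop of Lemma 4.2(i) into the subcomplex of faces disjoint from $K_c$. Cellular approximation then moves it into $\Gamma$.

*Step 2: there are angles $\theta_1,\dots,\theta_p$ such that, on every edge of $\Gamma$,*
$$|\omega_{ij}+\theta_j-\theta_i|<\pi.\tag{2}$$
Choose $x$ and $a$ as in Lemma 4.2(ii), with $x$ so close to $c$ that $\sigma(\Gamma)$ misses $[c,x]$. Since $a$ is affine, it sweeps an angle $\alpha_{ij}\in(-\pi,\pi)$ along each edge of $\Gamma$. The sums of $\alpha$ and $\omega$ agree on every cycle. Hence $\alpha_{ij}-\omega_{ij}=\theta_j-\theta_i$ for suitable $\theta_i$.

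*Step 3: dependence on $\mu$.* By Step 1 and compactness of $\Lambda$, there is $\varepsilon>0$ such that every $\Gamma_\varepsilon(\mu)$ contains a cycle with nonzero total angle. For $\mu$ near $\mu_0$ we have $\Gamma_\varepsilon(\mu)\subset\Gamma(\mu_0)$. Thus Step 2 gives local continuous solutions of (2) on the edges of $\Gamma_\varepsilon(\mu)$. These inequalities are convex in $\theta$, so Lemma 2.1(i) gives a global solution $\theta(\mu)$.

Let $v_i(\mu)$ be $\sigma(e_i,\mu)-c(\mu)$ rotated through $\theta_i(\mu)$. For an edge of $\Gamma_\varepsilon(\mu)$, the segment $[v_i,v_j]$ avoids the origin and sweeps exactly the angle $\omega_{ij}+\theta_j-\theta_i$, by (2). So some closed polygon with vertices among the $v_i(\mu)$ winds around the origin. Hence these points affinely span $V(\mu)$.

Consequently $L(\mu)x=(\langle v_i(\mu)-v_p(\mu),x\rangle)_{i<p}$ is injective on $V(\mu)$. This gives $\nu(T)\le p-1$, and Theorem 3.1 applies. $\square$

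The restriction on the dimension in Theorem 4.2 cannot simply be dropped.

**Example 4.2** By Milnor [16, §9] and Kister [14], some finite complex $\Lambda$ carries a vector bundle $\eta$ which is not stably trivial but is fibrewise homeomorphic to a product. Embed $\xi=\eta\oplus R$, of rank $k$, in a trivial bundle, and let $T$ be its family of unit discs. Since $\xi$ is nontrivial, $\kappa_c(T)>k+1$.

The sphere bundle of $\xi$ is the fibrewise one-point compactification of $\eta$, so it is topologically trivial. Coning gives homeomorphisms $\psi_\mu$, jointly continuous in the point and $\mu$, from $T(\mu)$ onto a simplex with vertices $v_1,\dots,v_{k+1}\in R^k$. Extend them continuously to $R^n\times\Lambda$, and put
$$A=T,\qquad F_i(x,y,\mu)=\langle\psi_\mu(x)-v_i,\ \psi_\mu(y)-\psi_\mu(x)\rangle.$$
This problem is admissible, with $\sigma(f,\mu)=\psi_\mu^{-1}(\sum f_iv_i)$. Thus $\kappa_+(T)\le k+1<\kappa_c(T)$.

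We finally show that Theorem 4.2 fails by an unbounded amount once other cones are allowed. Let $\ell$ be an odd prime. The group $\mathbb Z_\ell$ of $\ell$-th roots of unity acts on the unit sphere $S^\ell\subset\mathbb C^{(\ell+1)/2}$.

The next lemma goes in the opposite direction to the coincidence theorems of Cohen and Lusk [5]. The splitting in its proof is the one for FI#-modules due to Church, Ellenberg and Farb [4]; see Kupers and Miller [15] for homotopy groups of configuration spaces.

**Lemma 4.3** *There is a smooth map $h:S^\ell\to R^3$ which is injective on every $\mathbb Z_\ell$-orbit.*

**Proof.** Let $Z$ be the simply connected space of $\ell$-tuples of distinct points in $R^3$, with $\mathbb Z_\ell$ permuting the labels cyclically. Fix $2\le j<\ell$ and put $\Pi=\pi_j(Z)$. We first prove that $H^m(\mathbb Z_\ell;\Pi)=0$ for $m>0$.

Let $r_i:Z\to Z$ replace the point $z_i$ by $(1+\max_{m\ne i}|z_m|,0,0)$. Then $r_ir_i=r_i$. Also $r_ir_m$ is homotopic to $r_mr_i$, because the two moved points can be interchanged outside a ball containing the others. Thus the $r_{i*}$ are commuting idempotents on $\Pi$, permuted by $\mathbb Z_\ell$. Consequently
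$$\Pi=\bigoplus_{J\subset\{1,\dots,\ell\}}\Pi_J,\qquad\Pi_J=\bigcap_{i\in J}\ker r_{i*}\ \cap\ \bigcap_{i\notin J}\operatorname{im}r_{i*}.$$
The composite of all the $r_i$ takes values in the convex set of configurations lying on the first axis in a fixed order. Hence $\Pi_\emptyset=0$.

Now let $J$ be the full set. Forgetting a point is a fibration [6], and $r_i$ is this fibration for the $i$-th point followed by a section. So $\ker r_{\ell*}$ is the $j$-th homotopy group of the fibre, which is $R^3$ with $\ell-1$ punctures and is homotopy equivalent to a wedge of $\ell-1$ two-spheres. Forgetting a further point fills in one puncture, and the new fibre again injects on homotopy groups. Thus $\Pi_J$ consists of the elements of $\pi_j(S^2\vee\dots\vee S^2)$ killed by each collapse of one sphere.

By Hilton's theorem [12], this homotopy group is the direct sum of groups $\pi_j(S^{|w|+1})$, embedded by composition with the basic Whitehead products $w$, where $|w|$ is the length. Collapsing a sphere kills the summands involving it and preserves the others. A product involving all the spheres has $|w|+1\ge\ell>j$. Hence $\Pi_J=0$.

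Since $\ell$ is prime, $\mathbb Z_\ell$ permutes the remaining sets $J$ freely. So $\Pi$ is induced from the trivial subgroup, and its higher cohomology vanishes.

Give $S^\infty$ the standard free $\mathbb Z_\ell$-cell structure, whose $\ell$-skeleton is $S^\ell$. An equivariant map to $Z$ exists on the $2$-skeleton. The obstruction to passing from the $j$-skeleton to the next lies in $H^{j+1}(\mathbb Z_\ell;\pi_j(Z))$ [18, II.3], which is zero for $2\le j<\ell$. We obtain an equivariant map $S^\ell\to Z$. Its first component is injective on orbits, and so is any sufficiently close smooth approximation. $\square$

**Theorem 4.3** *Let $\ell$ be an odd prime, let $\Lambda=S^\ell/\mathbb Z_\ell$, and let*
$$T([w])=\{\lambda w\mid\lambda\in\mathbb C,\ |\lambda|\le1\}\subset R^{\ell+1}.$$
*Then*
$$\kappa(T)\le6,\qquad\kappa_+(T)=\kappa_c(T)\ge3+2\lfloor(\ell-1)/4\rfloor.$$
*The realization with six criteria uses the Lorentz cone, the convex feasible sets $A=T$, and a continuous single-valued $F$ vanishing on the diagonal.*

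**Proof.** *The lower bound.* The bundle $V$ is the standard complex line bundle over the lens space $\Lambda$. Its first Chern class $x\in H^2(\Lambda;\mathbb Z/\ell)$ satisfies $x^{(\ell-1)/2}\ne0$. Suppose that $V\oplus\eta$ is a trivial real bundle of rank $N$. The complexification of $V$ has total Chern class $1-x^2$, so that of $\eta$ has total Chern class $1+x^2+x^4+\cdots$ modulo $\ell$ (see [17]). Hence
$$N-2=\operatorname{rank}\eta\ge2\lfloor(\ell-1)/4\rfloor.$$
Now apply Theorems 3.1 and 4.2.

*Embedding the boundary circles.* Take $h$ from Lemma 4.3 and a smooth embedding $\iota:S^1\times R^3\to S^4\subset R^5$. For $\mu=[w]$ and $v=\lambda w$ with $|\lambda|=1$, put
$$s(\mu,v)=\iota(\lambda^\ell,h(v)).$$
This does not depend on the representative $w$. The map $s(\mu,\cdot)$ is an immersion, because $\lambda\mapsto\lambda^\ell$ is one. It is injective, because points with the same $\lambda^\ell$ lie in one orbit. Its image $\Sigma_\mu$ is therefore a smooth embedded circle, depending smoothly on $\mu$.

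By compactness, these circles have tubular neighbourhoods of a common radius $\delta>0$, in which nearest points are unique. Fix $0<\varepsilon<1/2$ with $7\varepsilon<\delta^2$.

For $0\le t\le1$, put $\psi_\mu(tv)=t\,(s(\mu,v),1)\in R^5\times R$. This embeds $T(\mu)$ as a cone $D_\mu$ over $\Sigma_\mu$. Extend $\psi$ continuously to $R^{\ell+1}\times\Lambda$. The convex hull $P_\mu$ of $D_\mu$ is the convex hull of $\{0\}\cup(\Sigma_\mu\times\{1\})$.

*The problem.* Let $C=\{(z,t)\in R^5\times R\mid|z|\le t\}$ and $e=(0,1)$, so that $K=\{(u,1)\mid|u|\le1\}$. For $a=(z,t)$ and $a'=(z',t')$, define
$$G(a,a')=\big(z-z',\ \varepsilon\langle a,a'-a\rangle+(1-2\varepsilon)(t'-t)\big).$$
Put $A=T$ and $F(x,y,\mu)=G(\psi_\mu(x),\psi_\mu(y))$. Conditions (i) and (ii) of Definition 2.1 are clear. Condition (iii) follows from
$$G(a,a')+G(a',a)=-\varepsilon|a-a'|^2e.$$

Fix and omit $\mu$. We claim that
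$$\text{for }a\in P\text{ and }f\in K,\text{ every minimizer of }f(G(a,\cdot))\text{ on }P\text{ lies in }D.\tag{3}$$
Let $f=(u,1)$. Up to a constant, $f(G(a,a'))$ equals
$$bt'-\langle\zeta,z'\rangle,\qquad\text{where }\ \zeta=u-\varepsilon z,\quad b=1-2\varepsilon+\varepsilon t.$$
Its minimizers on $P$ form the convex hull of its minimizers in $\{0\}\cup(\Sigma\times\{1\})$. If $(s,1)$ is one of them, then $s$ is a nearest point of $\Sigma$ to $\zeta$, and comparison with $0$ gives $\langle\zeta,s\rangle\ge b\ge1-2\varepsilon$. Since $|\zeta|\le1+\varepsilon$,
$$|\zeta-s|^2\le(1+\varepsilon)^2-2(1-2\varepsilon)+1\le7\varepsilon<\delta^2.$$
So there is at most one such $s$. All minimizers therefore lie on one segment $[0,(s,1)]\subset D$, which proves (3).

To verify (iv), let $a\in D$ and $a'\in P$. Minimize the last coordinate of $G(a,a'')$ over the compact set
$$\{a''\in P\mid G(a,a'')\in G(a,a')-C\}.$$
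For a minimizer $a''$, the point $G(a,a'')$ is weakly $C$-minimal in $G(a,P)$. This set is convex, since $G(a,\cdot)$ is affine. By separation, $a''$ minimizes $f(G(a,\cdot))$ on $P$ for some $f\in K$. Hence $a''\in D$ by (3). We have shown that $G(a,P)\subset G(a,D)+C$, which gives (iv).

To verify (v), observe that
$$f(G(a,a'))=\langle\varepsilon a-(u,2\varepsilon-1),\ a'-a\rangle.$$
If $a$ is the projection of $\varepsilon^{-1}(u,2\varepsilon-1)$ onto $P$, this expression is nonnegative on $P$ and vanishes at $a'=a$. So $a\in D$ by (3), and its preimage in $T$ belongs to $S_f$.

Finally, let $a=t(s,1)\in D$, and choose $u=(1-2\varepsilon+2\varepsilon t)s$. Then $|u|\le1$ and $\zeta=bs$, so
$$f(G(a,a'))=b\,(t'-\langle s,z'\rangle)\ge0,\qquad\forall a'\in P.$$
Thus every point of $T(\mu)$ is a solution, and $S=T$. $\square$

**Remark 4.1** For $\ell\equiv1\pmod4$, Theorems 4.1(ii) and 4.3 give
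$$(\ell+5)/2\le\kappa_c(T)\le(\ell+7)/2.$$
So the bound of Theorem 4.1(ii) is attained to within one, for arbitrarily large $\ell$, while $\kappa(T)\le6$. We do not know whether six can be lowered in Theorem 4.3, nor an exact formula for $\kappa(T)$ when the values have dimension two or more.

## References

[1] Cellina, A.: Approximation of set valued functions and fixed point theorems. *Ann. Mat. Pura Appl.* **82**, 17-24 (1969)

[2] Chen, C.R., Li, S.J., Teo, K.L.: Solution semicontinuity of parametric generalized vector equilibrium problems. *J. Global Optim.* **45**, 309-318 (2009)

[3] Cheng, Y.H., Zhu, D.L.: Global stability results for the weak vector variational inequality. *J. Global Optim.* **32**, 543-550 (2005)

[4] Church, T., Ellenberg, J.S., Farb, B.: FI-modules and stability for representations of symmetric groups. *Duke Math. J.* **164**, 1833-1910 (2015)

[5] Cohen, F., Lusk, E.L.: Configuration-like spaces and the Borsuk-Ulam theorem. *Proc. Amer. Math. Soc.* **56**, 313-317 (1976)

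[6] Fadell, E., Neuwirth, L.: Configuration spaces. *Math. Scand.* **10**, 111-118 (1962)

[7] Fort, M.K.: Points of continuity of semi-continuous functions. *Publ. Math. Debrecen* **2**, 100-102 (1951)

[8] Gebken, B., Peitz, S.: Inverse multiobjective optimization: Inferring decision criteria from data. *J. Global Optim.* **80**, 3-29 (2021)

[9] Gong, X.H.: Continuity of the solution set to parametric weak vector equilibrium problems. *J. Optim. Theory Appl.* **139**, 35-46 (2008)

[10] Haefliger, A., Hirsch, M.W.: Immersions in the stable range. *Ann. of Math.* **75**, 231-241 (1962)

[11] Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., Teramoto, H.: Topology of Pareto sets of strongly convex problems. *SIAM J. Optim.* **30**, 2659-2686 (2020)

[12] Hilton, P.J.: On the homotopy groups of the union of spheres. *J. London Math. Soc.* **30**, 154-172 (1955)

[13] Hirsch, M.W.: Immersions of manifolds. *Trans. Amer. Math. Soc.* **93**, 242-276 (1959)

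[14] Kister, J.M.: Microbundles are fibre bundles. *Ann. of Math.* **80**, 190-199 (1964)

[15] Kupers, A., Miller, J.: Representation stability for homotopy groups of configuration spaces. *J. Reine Angew. Math.* **737**, 217-253 (2018)

[16] Milnor, J.: Microbundles, Part I. *Topology* **3**, Suppl. 1, 53-80 (1964)

[17] Milnor, J., Stasheff, J.: Characteristic Classes. Princeton University Press, Princeton (1974)

[18] tom Dieck, T.: Transformation Groups. De Gruyter, Berlin (1987)

[19] Zarantonello, E.H.: Dense single-valuedness of monotone operators. *Israel J. Math.* **15**, 158-166 (1973)
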